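# Minimax Regret for Anonymous Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study anonymous bandits, where a learner assigns $N$ users to $K$ arms for $T$ rounds and only sees total rewards of groups of at least $C$ users who play the same arm. The difficulty depends on the number $U$ of users for whom each arm is guaranteed to be optimal. Known upper and lower bounds differ by polynomial factors. For every $U\ge C$, we show that the minimax regret is $\Theta(\min\{NT,N\sqrt{CKT}\})$, with no logarithmic loss. For every $U<C$ and $N\ge 2C$, we determine it up to logarithmic factors. A term of order $T^{2/3}$ appears as soon as $U=C-1$. Our algorithms adapt centering and clipping techniques from learning with label proportions. We also treat linear rewards, and answer the question of Esfandiari, Mirrokni and Schneider on anonymous decompositions.

## 1 Introduction

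Anonymous bandits (Esfandiari et al., 2022) model a system that personalizes its actions without seeing any individual response. Each of $N$ users has their own mean rewards over $K$ arms. The learner may give each user any arm, but it receives feedback only as sums over groups of at least $C$ users who were given the same arm. The motivating example is online advertising under a $k$-anonymity requirement, where a platform chooses an ad for each user and clicks are reported only for large enough cohorts.

This work builds on two papers. In the first, Esfandiari et al. (2022) introduce the model, along with the assumption that each arm is the optimal arm of at least $U$ users. For $U\ge C+1$ they obtain regret $\widetilde O(NC\sqrt{\alpha KT})$, where $\alpha=\lceil K(C+1)/U\rceil$, against a lower bound of $\Omega(N\sqrt{CKT})$. The gap ranges from $\sqrt C$ to $\sqrt{CK}$. For smaller $U$ they obtain $\widetilde O(NC^{2/3}K^{1/3}T^{2/3})$, and they show that $T^{2/3}$ is necessary when no bound on $U$ is given. They also pose a combinatorial open problem aimed at removing $\alpha$.

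The second paper concerns a different setting, Learning with Label Proportions (LLP), where only the average label of each bag of examples is observed. Busa-Fekete et al. (2025) obtain a nearly optimal dependence on the bag size in two steps. They *center* each aggregate, so that the other members of a bag contribute only their fluctuations. They then *clip* the resulting statistic, accepting a small bias in return for a small range.

We use these two steps to close the gaps for anonymous bandits. Put
$$H=\min\{N,\;K\max(C-U,0)\}.$$
The table compares the results, for $N\ge2C$ and with all bounds capped at $NT$.

| Cluster size | Best earlier upper bound | Minimax regret (this paper) |
|---|---|---|
| $U\ge C+1$ | $\widetilde O(NC\sqrt{\alpha KT})$ | $\Theta(N\sqrt{CKT})$ |
| $U=C$ | $\widetilde O(NC^{2/3}K^{1/3}T^{2/3})$ | $\Theta(N\sqrt{CKT})$ |
| $0\le U<C$ | $\widetilde O(NC^{2/3}K^{1/3}T^{2/3})$ | $\widetilde\Theta\big(N\sqrt{CKT}+K^{1/3}(CHT)^{2/3}\big)$ |

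Thus $\sqrt T$ regret is possible exactly when $U\ge C$, and anonymity then costs a factor of order $\sqrt C$. We further obtain regret $O(N\sqrt{CdT\log K})$ for $d$-dimensional linear rewards, and we answer the open problem affirmatively.

### 1.1 Related work

Esfandiari et al. (2022) estimate a user's mean by subtracting the reward of a group without that user from the reward of the group with that user. This takes $2C+2$ rounds to produce one estimate per user, of variance $O(C)$. Our estimator also subtracts two group sums, but needs a constant number of rounds. Badri et al. (2026) study linear rewards, and report an algorithm that is optimal up to a factor $\sqrt{CK}$. Pike-Burke et al. (2018) and Cesa-Bianchi et al. (2018) also study anonymous feedback, though their aggregation is over time rather than over users.

In LLP, the debiased losses of Busa-Fekete et al. (2023) and Li et al. (2024) preceded the centered loss of Busa-Fekete et al. (2025). Bags there are drawn i.i.d. In our problem the learner must assemble them, and pays regret for each user it places on a poor arm.

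We borrow several other tools. Measuring many objects at once through signed sums goes back to weighing designs (Hotelling, 1944), and random signs are used in this way by Spall (1992). Square-root regularization over a polytope follows Audibert et al. (2014), and implicit exploration is due to Kocák et al. (2014). Comparing two independent draws from one distribution is a device from dueling bandits (Gajane et al., 2015). We also use successive elimination (Even-Dar et al., 2006), exploration by optimal design in linear bandits (Bubeck et al., 2012), and the change-of-measure argument of Auer et al. (2002).

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. A variable $\xi$ is $\sigma^2$-*subgaussian* if $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. In particular, it has mean zero.

When user $i\in[N]$ plays arm $j\in[K]$, the reward is $\mu_{ij}\in[0,1]$ plus $1$-subgaussian noise, independent across users and rounds. In round $t$ the learner chooses an *assignment* $x_t:[N]\to[K]$ and a family of disjoint *groups*. Each group $G$ consists of at least $C$ users who play the same arm, and the learner observes its total reward $Y(G)$. A user need not belong to any group.

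We identify an assignment with its $N\times K$ indicator matrix. Define the gaps $\Delta_{ij}=\max_l\mu_{il}-\mu_{ij}$, and put $\Delta(p)=\sum_{i,j}p_{ij}\Delta_{ij}$. The *regret* is $\mathbb E\sum_{t\le T}\Delta(x_t)$. Our algorithms work in blocks of rounds. Stopping them in the middle of a block can only lower the regret.

An assignment is $U$-*feasible* if it gives every arm at least $U$ users. An instance is $U$-*clustered* if some $U$-feasible $x^\star$ has $\Delta(x^\star)=0$. The integer $U\in[0,N/K]$ is known, as in Esfandiari et al. (2022), and $U=0$ imposes no restriction. Let $\mathcal R^\star$ be the minimax regret over $U$-clustered instances. Set
$$D=\max\{C-U,0\},\qquad H=\min\{N,KD\}.$$
Throughout, $K\ge2$, $C\ge2$ and $N\ge2C$. The last condition is automatic when $U\ge C$. Constants in $O,\Omega,\Theta$ are absolute.

Our lower bounds use Gaussian rewards of variance one, and some of their instances have ties. The ties are inessential. Slightly raising each $\mu_{i,x^\star(i)}$ removes them, and the regret of a fixed algorithm is continuous in $\mu$.

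## 3 Warmup: Many Users on One Arm

Suppose a set $B$ of users plays arm $j$, and we want to estimate $\mu_{ij}$ for every $i$ in a subset $S$. Assume first that $|S|\le C$ and that $B\setminus S$ contains a set $W$ of $C$ users. Draw independent uniform signs $s_i$, $i\in S$, and let $S_\pm=\{i:s_i=\pm1\}$.

The statistic $2s_iY(W\cup S_+)$ is unbiased for $\mu_{ij}$, but its variance can be of order $C^2$, because the sum is not centered. The center is unknown. A second round with the complementary half supplies it:
$$X_{ij}=s_i\big(Y(W\cup S_+)-Y(W\cup S_-)\big).\tag{1}$$
The means of $W$ cancel, and those of $S\setminus\{i\}$ enter with random signs. The same two observations serve all of $S$.

**Theorem 3.1.** *Let $S\subseteq B$ satisfy $|S|\le4(|B|-C)$, and let all users in $B$ play arm $j$ for $8$ rounds. Using only groups contained in $B$, the learner can compute $X_{ij}$ for all $i\in S$ so that each $X_{ij}-\mu_{ij}$ is $4C$-subgaussian, conditionally on the past.*

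We call this procedure a *probe* of $S$. Complete proofs of all statements are in the appendix.

## 4 Follow the Regularized Leader

A probe needs more than $C$ users on an arm. When $N=KC$ and $U=C$, no feasible assignment has a spare user anywhere. We therefore compare *two* feasible assignments, and let each provide the set $W$ for the other.

> **Algorithm 1: Comparing two assignments.**
> **Input:** $U$-feasible assignments $x,x'$, and $\delta\in(0,1]$.
> 1. Color each arm red or blue, independently and uniformly. Call user $i$ a *visitor* if $x(i)$ is red and $x'(i)$ is blue.
> 2. For 8 rounds, visitors play $x(i)$ and all others play $x'(i)$. On each red arm holding at least $2D$ visitors, probe them.
> 3. For 8 rounds, visitors play $x'(i)$ and all others play $x(i)$. On each blue arm holding at least $2D$ visitors, probe them.
> 4. Return $Z_i=4(X_{i,x(i)}-X_{i,x'(i)})$ for visitors probed twice, $Z_i=4\delta$ for other visitors, and $Z_i=0$ for all remaining users.

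**Lemma 4.1.** *Suppose $|\mu_{i,x(i)}-\mu_{i,x'(i)}|\le\delta$ for all $i$. Then Algorithm 1 is well defined, and*
$$\mathbb EZ_i=\mu_{i,x(i)}-\mu_{i,x'(i)}+b_i,\qquad b_i\ge0,\qquad\sum_ib_i\le16\delta H.$$
*Moreover, $|\mathbb EZ_i|\le1$ and $\mathbb E\exp\big(|Z_i|/(8\sqrt C)\big)\le9$.*

For $U\ge C$ the estimates are unbiased. For $U<C$ the bias is one-sided, which will matter in Section 5.

Given sets $A_i\subseteq[K]$ of allowed arms, let $\mathcal P$ be the set of nonnegative matrices with row sums $1$, column sums at least $U$, and $p_{ij}=0$ for $j\notin A_i$. By integrality of bipartite flow polytopes, its vertices are $U$-feasible assignments. Each $p\in\mathcal P$ is therefore the mean of a random $U$-feasible assignment that uses only allowed arms.

> **Algorithm 2: Follow the Regularized Leader (FTRL) with clipped comparisons.**
> **Input:** sets $A_1,\dots,A_N$, and $\delta\in(0,1]$.
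> Set $m=\lceil T/16\rceil$, $\eta=1/\sqrt{Cm}$, $\gamma=1/\sqrt{Km}$, $\Lambda=\sqrt\gamma/\eta$, and $\psi(p)=-2\sum_{i,j}\sqrt{p_{ij}}$. For $t=1,\dots,m$:
> 1. Let $p_t$ minimize $\eta\langle\sum_{s<t}\widehat\ell_s,p\rangle+\psi(p)$ over $\mathcal P$.
> 2. Draw independent vertices $x,x'$ of $\mathcal P$, each with mean $p_t$, and run Algorithm 1 on them.
> 3. Set $\displaystyle\widehat\ell_{t,ij}=\frac{\mathbf 1\{x(i)=j\}}{p_{t,ij}+\gamma}\big(1-\min\{Z_i,\Lambda\}\big)$.

Each iteration solves one convex program with $O(NK)$ linear constraints and decomposes the solution into vertices.

**Theorem 4.2.** *Let the instance be $U$-clustered. Suppose that $x^\star(i)\in A_i$ and $\Delta_{ij}\le\delta$ for all $i$ and all $j\in A_i$. Then Algorithm 2 has regret*
$$O\big(N\sqrt{CKT}+\delta HT\big).$$
*Moreover, $\mathcal R^\star\ge\frac1{32}\min\{NT,N\sqrt{CKT}\}$ for every $U$. In particular, taking $A_i=[K]$ and $\delta=1$,*
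$$\mathcal R^\star=\Theta\big(\min\{NT,N\sqrt{CKT}\}\big)\qquad\text{whenever }U\ge C.$$

*Proof sketch.* Since $x'$ is independent of $x$, subtracting $\mu_{i,x'(i)}$ shifts the expected losses of user $i$ by the same amount on every arm. Such shifts do not affect regret. Centering makes the second moment of $Z_i$ of order $C$. Clipping keeps the update stable, at a bias of $O(\sqrt{CK/m})$ per user. Because $b_i\ge0$, the remaining bias has to be controlled only under the learner's own distribution, where Lemma 4.1 bounds it. ∎

The lower bound has the order found by Esfandiari et al. (2022). We include a proof because we need it for every admissible $U$.

## 5 Phased Elimination for Small Clusters

When $U<C$, learning about an arm may require *fillers*: users who are placed on it only to make a group large enough. We pay for fillers until all surviving arms are nearly optimal, and then switch to Algorithm 2.

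> **Algorithm 3: Elimination followed by FTRL, for $U<C$.**
> Set $L=2\log(2NKT)$, $\epsilon=(KC^2L/(HT))^{1/3}$, $r^\star=\max\{0,\lfloor\log_2(1/\epsilon)\rfloor\}$, and $A_i=[K]$. For $r=1,\dots,r^\star$:
> 1. For each arm $j$ in turn, let $S=\{i:j\in A_i\}$. If $|S|<2C$, add arbitrary fillers to form a set $B$ of $2C$ users. Otherwise let $B=S$. Let $B$ play $j$, and let every other user $i$ play an arm in $A_i$. Average $n_r=\lceil8CL4^r\rceil$ probes of $S$ to get $\widehat\mu_{ij}$, $i\in S$.
> 2. Remove from each $A_i$ all arms $j$ with $\widehat\mu_{ij}<\max_{l\in A_i}\widehat\mu_{il}-2\cdot2^{-r}$.
>
> Then run Algorithm 2 with these sets and $\delta=\min\{1,4\cdot2^{-r^\star}\}$. If $\mathcal P$ is empty, play arbitrarily.

**Theorem 5.1.** *Let $0\le U<C$. On every $U$-clustered instance, Algorithm 3 has regret*
$$O\big(N\sqrt{CKTL}+(KL)^{1/3}(CHT)^{2/3}\big).$$
*Moreover,*
$$\mathcal R^\star=\Omega\Big(\min\big\{NT,\;N\sqrt{CKT}+K^{1/3}(CHT)^{2/3}\big\}\Big).$$

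*Proof sketch.* Reaching accuracy $\epsilon$ costs $O(KC^2L/\epsilon^2)$ in fillers, and the bias in Algorithm 2 then costs $O(\epsilon HT)$. The choice of $\epsilon$ balances the two.

For the lower bound, give each of about $K/2$ arms a pool of at most $C$ interested users, a few of whom slightly prefer another arm. The total reward of a pool does not reveal who these few are. An informative group must leave out pool members, so it must contain fillers. The information gained is thus bounded in terms of the regret paid. ∎

At $U=C-1$ the second term is $K(CT)^{2/3}$, so the threshold $U=C$ is exact. At $U=0$ it is $K^{1/3}(C\min\{N,KC\}T)^{2/3}$. This is smaller than the earlier bound by a factor of at least $N^{1/3}$, and it stops growing with $N$ at $N=KC$.

## 6 Two Further Consequences

### 6.1 Linear rewards

Suppose the arms have known features $a_1,\dots,a_K\in\mathbb R^d$, and $\mu_{ij}=\langle\theta_i,a_j\rangle\in[0,1]$ for unknown vectors $\theta_i$.

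**Theorem 6.1.** *If $U\ge C$, there is an algorithm with regret $O(N\sqrt{CdT\log K})$ on all $U$-clustered linear instances.*

For $K=d$ orthonormal features, Theorem 4.2 gives the lower bound $\Omega(\min\{NT,N\sqrt{CdT}\})$. The dependence on $N,C,d,T$ is therefore optimal, and $K$ enters only through $\sqrt{\log K}$.

### 6.2 Anonymous decompositions

Esfandiari et al. (2022) call sets $A_1,\dots,A_N$ a $U$-*batched graph* $\Gamma$ if some $U$-feasible assignment $h$ has $h(i)\in A_i$ for all $i$. Consider binary matrices $v$ supported on the pairs with $j\in A_i$, whose row sums are at most $1$ and whose column sums are each either $0$ or at least $C+1$. Let $\beta(\Gamma)$ be the largest $\beta$ for which some distribution over these matrices satisfies
$$\mathbb Ev_{ij}\ge\beta/|A_i|\qquad\text{for all }i\text{ and }j\in A_i.$$
They prove $\beta(\Gamma)\ge1/\lceil K(C+1)/U\rceil$ for $U\ge C+1$, and their Open Problem 1 asks whether $\Omega(1)$ is possible.

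Their printed question uses equality in the display and a maximum over graphs. We use the inequality and the worst case, which is what their decompositions require. With equality, the example in Appendix D.2 forces $\beta=0$ at $U=C+1$.

**Theorem 6.2.** *For $U\ge C+1$, the infimum over all $U$-batched graphs, with any $N$ and $K$, satisfies*
$$\frac12\le\frac U{U+C+1}\le\inf_\Gamma\beta(\Gamma)\le\frac{U-1}{U+C-1}.$$
*In particular, it equals $1/2$ when $U=C+1$.*

## 7 Conclusions, Limitations, and Open Questions

We have determined the minimax regret of anonymous bandits, up to constants for $U\ge C$ and up to logarithms for $U<C$. The following limitations remain.

- We do not know whether the logarithms in Theorem 5.1 are necessary.
- We do not cover $C<N<2C$, where at most one group can be observed per round.
- The algorithms use the value of $U$.
- The cancellation in (1) needs the means to agree in two consecutive rounds, so adversarial rewards would require another argument.
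- We have not optimized constants or run experiments.

## Impact Statement

Theorem 3.1 shows that a platform free to choose its groups can estimate an individual's mean reward to accuracy $\epsilon$ in $O(C/\epsilon^2)$ rounds. A minimum group size alone should therefore not be relied on to hide lasting preferences.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Consider (1), with $|S|\le C$ and $|W|=C$. We have
$$X_{ij}-\mu_{ij}=\sum_{l\in S\setminus\{i\}}s_is_l\mu_{lj}+s_i\xi,$$
where, given the signs, $\xi$ is a signed sum of $2C+|S|$ independent $1$-subgaussian variables. The products $s_is_l$, $l\ne i$, are independent uniform signs. Taking the expectation first over the rewards and then over the signs,
$$\mathbb Ee^{\lambda(X_{ij}-\mu_{ij})}\le e^{\lambda^2(2C+|S|)/2}\,e^{\lambda^2(|S|-1)/2}\le e^{4C\lambda^2/2}.$$

Now take general $S\subseteq B$. If $|B|<2C$, split $S$ into four parts of size at most $|B|-C<C$. Each part leaves at least $C$ users of $B$ to serve as $W$, so we apply (1) to the parts in turn.

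If $|B|\ge2C$, partition $B$ into cells of sizes between $2C$ and $4C$, and split each cell into four parts of size at most $C$. Apply (1) to the parts of a cell in turn, taking $W$ from the rest of the cell. The cells are handled simultaneously. Both cases take 8 rounds. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Consider a red arm $j$ in step 2. No user with $x'(i)=j$ is a visitor, so at least $U$ non-visitors play $j$. Suppose $v\ge2D$ visitors also play $j$. The set $B$ of all users on $j$ then satisfies $|B|-C\ge v-D\ge v/2$, and Theorem 3.1 applies. Step 3 is symmetric.

Call a visitor *stranded* if it is not probed twice. Each arm is considered for probing in only one step, and strands at most $2D$ visitors. Hence at most $\min\{N,2KD\}\le2H$ users are stranded.

Put $d_i=\mu_{i,x(i)}-\mu_{i,x'(i)}$. If $x(i)=x'(i)$, then $Z_i=d_i=0$. Otherwise $i$ is a visitor with probability $1/4$, and
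$$\mathbb EZ_i=(1-q_i)d_i+q_i\delta,\qquad q_i=4\,\mathbb P(i\text{ is stranded})\in[0,1].$$
So $|\mathbb EZ_i|\le1$ and $b_i=q_i(\delta-d_i)\in[0,2\delta q_i]$. Since $\sum_iq_i\le8H$, we get $\sum_ib_i\le16\delta H$.

Given the coloring, $|Z_i|\le4(1+|\xi|)$ for an $8C$-subgaussian variable $\xi$. Therefore
$$\mathbb Ee^{|Z_i|/(8\sqrt C)}\le e^{1/2}\,\mathbb Ee^{|\xi|/(2\sqrt C)}\le2e^{3/2}<9.\qquad∎$$

In particular, $\mathbb EZ_i^2=O(C)$ and $\mathbb E|Z_i|^3=O(C^{3/2})$.

### B.2 The FTRL inequality

Discard the coordinates that vanish on all of $\mathcal P$. For both regularizers we use, the derivative diverges at zero, so the iterates are positive on the remaining coordinates. The standard FTRL bound (Lattimore and Szepesvári, 2020, Chapter 28) states that, for any losses and any $u\in\mathcal P$,
$$\sum_t\langle\widehat\ell_t,p_t-u\rangle\le\frac{\psi(u)-\psi(p_1)}\eta+\sum_t\sup_{y\ge0}\Big\{\langle\widehat\ell_t,p_t-y\rangle-\frac{\mathrm{Br}_\psi(y,p_t)}\eta\Big\},\tag{2}$$
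where $\mathrm{Br}_\psi$ is the Bregman divergence. The supremum separates over coordinates.

For $\psi=-2\sum\sqrt p$, substitute $y=p(1+w)^2$ in a coordinate with loss $\ell$. The objective becomes $-2\ell pw-(\ell p+\sqrt p/\eta)w^2$. If $\eta\ell\sqrt p\ge-1/2$, its maximum over $w$ is
$$\frac{\eta\ell^2p^{3/2}}{1+\eta\ell\sqrt p}\le2\eta\ell^2p^{3/2}.\tag{3}$$
For $\psi=\sum p\log p$, the maximum is attained at $y=pe^{-\eta\ell}$ and equals
$$p\,(e^{-\eta\ell}-1+\eta\ell)/\eta.\tag{4}$$

### B.3 Proof of Theorem 4.2: Upper bound

If $m<CK$, the regret is at most $16Nm\le16N\sqrt{CKm}$. So assume $m\ge CK$.

In each iteration user $i$ plays only $x(i)$ or $x'(i)$, and gaps are nonnegative. The regret is therefore at most $32\sum_t\mathbb E\Delta(p_t)$. Lemma 4.1 applies in every iteration, because all allowed arms have gaps in $[0,\delta]$.

Fix $t$, condition on the past, and drop the index $t$.

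**Bias.** Given $x,x'$, clipping lowers the mean of $Z_i$ by
$$\mathbb E(Z_i-\Lambda)_+\le\frac{\mathbb E|Z_i|^3}{\Lambda^2}\le\bar c,\qquad\text{where }\bar c=O\big(\sqrt{CK/m}\big)=O(1).$$
Here we used $\Lambda^2=C\sqrt{m/K}$. Let $\nu_i=\sum_jp_{ij}\mu_{ij}$. Since $x'$ is independent of $x$,
$$g_{ij}:=\mathbb E\big[1-\min\{Z_i,\Lambda\}\mid x(i)=j\big]=1+\nu_i-\mu_{ij}-b_{ij}+c_{ij},$$
where $0\le c_{ij}\le\bar c$ and $b_{ij}=\mathbb E[b_i\mid x(i)=j]\ge0$. Lemma 4.1 gives $\sum_{i,j}p_{ij}b_{ij}\le16\delta H$ and $0\le g_{ij}\le2+\bar c$.

The rows of $p-x^\star$ sum to zero, so the terms $1+\nu_i$ cancel, and
$$\langle g,p-x^\star\rangle\ge\Delta(p)-16\delta H-N\bar c.$$
Next, $\mathbb E\widehat\ell_{ij}=g_{ij}p_{ij}/(p_{ij}+\gamma)$. As $g\ge0$, this implies
$$\mathbb E\langle\widehat\ell,x^\star\rangle\le\langle g,x^\star\rangle,\qquad\mathbb E\langle\widehat\ell,p\rangle\ge\langle g,p\rangle-\gamma NK(2+\bar c).$$
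Since $\gamma K=\sqrt{K/m}$, we conclude that
$$\Delta(p)\le\mathbb E\langle\widehat\ell,p-x^\star\rangle+16\delta H+O\big(N\sqrt{CK/m}\big).\tag{5}$$

**Variance.** Because of the clipping,
$$\eta\sqrt{p_{ij}}\,\widehat\ell_{ij}\ge-\frac{\eta\Lambda\sqrt{p_{ij}}}{p_{ij}+\gamma}\ge-\frac{\eta\Lambda}{2\sqrt\gamma}=-\frac12,$$
so (3) applies. Also $(1-\min\{Z_i,\Lambda\})^2\le2+2Z_i^2$, which gives
$$\mathbb E\sum_{i,j}p_{ij}^{3/2}\widehat\ell_{ij}^{\,2}\le O(C)\sum_{i,j}\sqrt{p_{ij}}=O(CN\sqrt K).$$

We have $x^\star\in\mathcal P$ and $\psi(x^\star)-\psi(p_1)\le2N\sqrt K$. By (2),
$$\mathbb E\sum_t\langle\widehat\ell_t,p_t-x^\star\rangle\le\frac{2N\sqrt K}\eta+O(\eta mCN\sqrt K)=O(N\sqrt{CKm}).$$
Summing (5) over $t$ and using $m\le T$ completes the proof. ∎

### B.4 Proof of Theorem 4.2: Lower bound

Divide the users into blocks of size $K$, the last possibly smaller. In each block, call the first $\lceil K/2\rceil$ users *live*, or all of them if there are fewer. At least $N/2$ users are live.

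Independently in each block, draw a uniform injection $\sigma$ from its live users to $[K]$. For live $i$ set $\mu_{i,\sigma(i)}=\epsilon:=\frac14\min\{1,\sqrt{CK/T}\}$, and set all other means to zero. In each complete block $\sigma$ extends to a bijection, and users who are not live are indifferent among the arms. There are at least $U$ complete blocks, so the instance is $U$-clustered.

Fix a live user $i$ and condition on the other values of $\sigma$. Then $\sigma(i)$ is uniform on a set $J$ of size $k\ge\lfloor K/2\rfloor+1$. Let $Q_j$ be the law of the interaction when $\sigma(i)=j$, and let $Q_0$ be its law when all means of user $i$ are zero. Let $n_j$ count the rounds in which $i$ plays $j$.

Every observed sum has variance at least $C$, so the chain rule gives $\mathrm{KL}(Q_0\|Q_j)\le\epsilon^2\mathbb E_0n_j/(2C)$. By the inequalities of Pinsker and Jensen,
$$\frac1k\sum_{j\in J}\frac{\mathbb E_jn_j}T\le\frac1k+\frac\epsilon2\sqrt{\frac T{Ck}}\le\frac34.$$
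Each live user thus has average regret at least $\epsilon T/4$. The total is at least $N\epsilon T/8$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1: Upper bound

All probes in the elimination stage are valid, since $|B|\ge2C$ implies $|S|\le2(|B|-C)$.

By Theorem 3.1, an estimate from phase $r$ errs by more than $2^{-r}$ with probability at most $2\exp(-n_r4^{-r}/(8C))\le2e^{-L}$. There are at most $NKr^\star\le N^2KT$ estimates. All are therefore accurate except with probability $1/T$, and this exception contributes at most $N$ to the regret.

Assume that all estimates are accurate. Then no optimal arm is removed, and every arm that survives phase $r$ has gap at most $4\cdot2^{-r}$. During phase $r$, users other than fillers play arms of gap at most $8\cdot2^{-r}$. The phase lasts $8Kn_r\le72CKL4^r$ rounds. The regret has three parts.

* Users other than fillers contribute at most
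$$\sum_r8N2^{-r}\min\{T,72CKL4^r\}=O(N\sqrt{CKTL})$$
during elimination. Indeed, the summands decay geometrically on both sides of the point where the two terms of the minimum agree.
* There are at most $2C$ fillers per round. They contribute at most $\sum_{r=1}^{r^\star}144KC^2L4^r=O(KC^2L/\epsilon^2)$.
* The hypotheses of Theorem 4.2 hold after elimination, and $\delta\le8\epsilon$. Algorithm 2 contributes $O(N\sqrt{CKT}+\epsilon HT)$.

Finally, $KC^2L/\epsilon^2=\epsilon HT=(KL)^{1/3}(CHT)^{2/3}$. ∎

### C.2 Information versus fillers

We view a group as a set of user–arm pairs. Let $E_1,\dots,E_M$ be sets of $k\ge2$ pairs each, with no user appearing in two of the sets. Fix a matrix $\mu^0$, a sign $s$, and $\epsilon>0$. For $z\in\prod_gE_g$ and a group $G$, define
$$\mu^z=\mu^0+2\epsilon s\sum_g\mathbf 1_{z_g},\qquad v_g(G)=\frac{|E_g\cap G|\,|E_g\setminus G|}k,$$
where $\mathbf 1_e$ is the indicator matrix of the pair $e$.

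**Lemma C.1.** *Suppose there are a set $F$ of pairs, a number $\rho>0$, and maps $\phi_g$ from assignments to $E_g\cup\{\bot\}$ with the following properties.*

1. *Under every $\mu^z$, each pair in $F$ has gap at least $1/2$.*
2. *Under every $\mu^z$, if $\phi_g(x)\ne z_g$, then the users of $E_g$ have total gap at least $\epsilon$ in $x$.*
3. *Every admissible group $G$ satisfies $\sum_gv_g(G)\le\rho|G\cap F|$.*

*Then the regret $R$ of any algorithm, averaged over uniform $z$, satisfies*
$$R\ge\frac3{16}\min\Big\{M\epsilon T,\ \frac{MkC}{128\rho\epsilon^2}\Big\}.$$

*Proof.* Let $V_g$ be the sum of $v_g(G)$ over all groups in all rounds. Let $W_g$ be the fraction of rounds with $\phi_g(x_t)\ne z_g$. Put $\tau=Ck/(64\epsilon^2)$.

Fix $g$ and condition on the other coordinates of $z$. Truncate the interaction in the first round whose groups would take the running sum of $v_g$ above $\tau$, before the feedback of that round is revealed. Let $Q_e$ be the law of the truncated interaction when $z_g=e$. Let $Q_0$ be its law under the average of these $k$ mean matrices.

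If $|E_g\cap G|=h$, the mean of $Y(G)$ under $Q_e$ differs from its mean under $Q_0$ by $2\epsilon s(\mathbf 1\{e\in G\}-h/k)$. Moreover,
$$\sum_{e\in E_g}\big(\mathbf 1\{e\in G\}-h/k\big)^2=\frac{h(k-h)}k=v_g(G).$$
The sums observed in a round are independent Gaussians of variance at least $C$. By the chain rule,
$$\frac1k\sum_e\mathrm{KL}(Q_0\|Q_e)\le\frac{2\epsilon^2\tau}{Ck}=\frac1{32}.$$
The average total variation distance between $Q_0$ and $Q_e$ is thus at most $1/8$.

Define
$$\Phi_e=\mathbf 1\{V_g\le\tau\}\,\frac1T\sum_t\mathbf 1\{\phi_g(x_t)=e\}.$$
These are nonnegative functions of the truncated interaction, and $\sum_e\Phi_e\le1$. Hence $\frac1k\sum_e\mathbb E_e\Phi_e\le\frac1k+\frac18\le\frac58$. Since $1-\Phi_{z_g}\le W_g+V_g/\tau$, averaging over all of $z$ gives
$$\mathbb EW_g+\mathbb EV_g/\tau\ge3/8.$$
Property 2 gives $\sum_g\mathbb EW_g\le R/(\epsilon T)$. Properties 1 and 3 give $\sum_g\mathbb EV_g\le2\rho R$. Therefore $R\,\big(1/(\epsilon T)+2\rho/\tau\big)\ge3M/8$, and the claim follows. ∎

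### C.3 Proof of Theorem 5.1: Lower bound

We first show that, for every $\epsilon\in(0,1/4]$,
$$\mathcal R^\star=\Omega\big(\min\{H\epsilon T,\ KC^2/\epsilon^2\}\big).\tag{6}$$

**The case $N\ge K$.** Put $U'=U$ if $U\ge C/2$, and $U'=\min\{\lfloor N/K\rfloor,\lfloor C/2\rfloor\}$ otherwise. Then $\max\{U,1\}\le U'\le N/K$ and $U'<C$. Set
$$b=\min\{U',C-U'\},\qquad n=U'+b,\qquad k=\lfloor U'/b\rfloor+1,\qquad K_0=\lfloor K/2\rfloor.$$
These satisfy $k\ge2$ and $U'<bk\le n\le\min\{C,2U'\}$. Also $Kb\ge H/3$, because $b=D$ if $U\ge C/2$, and $b=U'\ge\frac13\min\{N/K,C\}$ otherwise.

Give each arm $j\le K_0$ a *pool* of $n$ users. The pools can be taken disjoint, since $K_0n\le KU'\le N$. Define
$$\mu^0_{ij}=\begin{cases}1/2&\text{if }j>K_0,\\1/2+\epsilon&\text{if }j\le K_0\text{ and }i\text{ is in the pool of }j,\\0&\text{otherwise.}\end{cases}$$
From the pool of each arm $j\le K_0$, take $b$ disjoint sets of $k$ users and pair them with $j$. These are the sets $E_g$, and there are $M=K_0b\ge H/9$ of them. Take $s=-1$, so that the hidden pairs $z_g$ have mean $1/2-\epsilon$.

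Under every $\mu^z$, exactly $U'$ users prefer each arm $j\le K_0$. The remaining $N-K_0U'\ge(K-K_0)U'$ users find all arms $j>K_0$ optimal. So every instance is $U$-clustered.

Let $F$ be the set of pairs of mean zero. Property 1 is immediate. Let $\phi_g(x)=e$ if $e$ is the only pair of $E_g$ not played by $x$, and $\phi_g(x)=\bot$ otherwise. If $\phi_g(x)\ne z_g$, then either the hidden pair is played or another pair of $E_g$ is not played. Either event costs at least $\epsilon$, which is Property 2.

For Property 3, groups on arms $j>K_0$ have $v_g(G)=0$ for all $g$. Let $G$ be a group on an arm $j\le K_0$ that omits $u$ members of its pool. Then $\sum_gv_g(G)\le u$ and $|G\cap F|\ge C-n+u$. Since
$$\frac nC(C-n+u)-u=\frac{(C-n)(n-u)}C\ge0,$$
Property 3 holds with $\rho=n/C\le2U'/C$. Thus $MkC/\rho\ge K_0C^2/2$, and Lemma C.1 gives (6).

**The case $N<K$.** Here $U=0$ and $H=N$. Let $M=\lfloor N/2\rfloor$ and $k=\lfloor(K-1)/M\rfloor\ge2$, so that $Mk\ge K/4$.

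Give arm $K$ mean $1/2$ for every user. Give each user $g\le M$ a private set of $k$ other arms, on which that user has mean $1/2-\epsilon$. These pairs form $E_g$. All remaining pairs have mean zero and form $F$. Take $s=+1$. Let $\phi_g(x)=(g,x(g))$ if this pair lies in $E_g$, and $\phi_g(x)=\bot$ otherwise.

Properties 1 and 2 are immediate. A group on a private arm has $\sum_gv_g(G)\le1$ and $|G\cap F|\ge C-1\ge C/2$. All other groups have $\sum_gv_g(G)=0$. So $\rho=2/C$ works, and Lemma C.1 again gives (6).

**Conclusion.** If $HT\ge64KC^2$, take $\epsilon=(KC^2/(HT))^{1/3}$ in (6). This gives $\mathcal R^\star=\Omega(K^{1/3}(CHT)^{2/3})$, which we combine with the lower bound of Theorem 4.2. If $HT<64KC^2$, then $C,H\le N$ imply
$$K^{1/3}(CHT)^{2/3}\le2\sqrt{KC^2HT}\le2N\sqrt{CKT},$$
and Theorem 4.2 alone suffices. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

We work in the span of the differences $a_j-a_{j'}$, and take all inverses on that space. If the span is trivial, the regret is zero. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\pi$ on pairs of arms such that $\Sigma_\pi=\mathbb E_\pi(a_j-a_{j'})(a_j-a_{j'})^\top$ satisfies
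$$(a_j-a_{j'})^\top\Sigma_\pi^{-1}(a_j-a_{j'})\le d\qquad\text{for all }j,j'.$$

Set $m=\lceil T/16\rceil$, $\eta=\sqrt{\log K/(Cdm)}$ and $\gamma=16\eta d\sqrt C$. If $\gamma>1/2$, then $m=O(d\log K)$ and the trivial bound $16Nm$ suffices. Otherwise run FTRL on $\mathcal P$, with $A_i=[K]$ and $\psi(p)=\sum p_{ij}\log p_{ij}$. Given the iterate $p$, proceed as follows.

* With probability $1-\gamma$, draw independent vertices $x,x'$ with mean $p$, and run Algorithm 1 with $\delta=1$.
* With probability $\gamma$, draw $(j,j')\sim\pi$ and let $x\equiv j$, $x'\equiv j'$. Probe all $N$ users on $j$ and then on $j'$, and set $Z_i=X_{ij}-X_{ij'}$.

Put $z_i=a_{x(i)}-a_{x'(i)}$. Given the branch and $x,x'$, the variable $Z_i$ has mean $\langle\theta_i,z_i\rangle$, since $H=0$. In both branches it satisfies the exponential moment bound of Lemma 4.1.

Let $\bar a_i$ and $S_i$ be the mean and covariance of $a_j$ when $j$ is drawn from row $i$ of $p$. Then
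$$\Sigma_i:=\mathbb Ez_iz_i^\top=\gamma\Sigma_\pi+2(1-\gamma)S_i.$$
Use the losses
$$\widehat\ell_{ij}=-\lambda_{ij}Z_i,\qquad\lambda_{ij}=(a_j-\bar a_i)^\top\Sigma_i^{-1}z_i.$$
They have mean $-\langle\theta_i,a_j-\bar a_i\rangle$, so $\mathbb E\langle\widehat\ell,p-x^\star\rangle=\Delta(p)$.

The vector $a_j-\bar a_i$ is a convex combination of differences of features, and $\Sigma_i\succeq\gamma\Sigma_\pi$. By Cauchy–Schwarz, $|\eta\lambda_{ij}|\le\eta d/\gamma=1/(16\sqrt C)$. Put $u=\eta\lambda_{ij}Z_i$ and $w=|Z_i|/(16\sqrt C)\ge|u|$. Then
$$e^u-1-u\le\frac{u^2}2e^{|u|}\le256C\eta^2\lambda_{ij}^2\,\frac{w^2}2e^w\le256C\eta^2\lambda_{ij}^2e^{2w}.$$
Given the branch and $x,x'$, the mean of $e^{2w}$ is at most $9$. Since $\Sigma_i\succeq S_i$, we also have
$$\sum_jp_{ij}\mathbb E\lambda_{ij}^2=\operatorname{tr}(S_i\Sigma_i^{-1})\le d.$$
Now (2) and (4) give
$$\sum_t\mathbb E\Delta(p_t)\le\frac{N\log K}\eta+O(\eta mNCd)=O\big(N\sqrt{Cdm\log K}\big).$$
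The regret is at most $32$ times this sum, plus $16N\gamma m=O(N\sqrt{dm\log K})$. ∎

### D.2 Proof of Theorem 6.2

We use the following form of the supply–demand theorem (Gale, 1957). Let $F$ be a random subset of a finite set $A$, and suppose $\mathbb P(F\cap S\ne\emptyset)\ge q|S|$ for all $S\subseteq A$. Then some randomized rule selects an element of $F$ whenever $F\ne\emptyset$, and selects each $j\in A$ with probability at least $q$.

**Lower bound.** Let $\beta=U/(U+C+1)\ge1/2$, and let $h$ be a $U$-feasible assignment with $h(i)\in A_i$. Open each arm independently with probability $\beta$. Each open arm $j$ *retains* a uniformly random set of $C+1$ users from $h^{-1}(j)$. User $i$ is retained with probability at most $\beta(C+1)/U=1-\beta$, independently of which arms other than $h(i)$ are open.

Let $F_i=\{h(i)\}$ if $i$ is retained. Otherwise let $F_i$ be the set of open arms in $A_i$. Take $S\subseteq A_i$. If $h(i)\in S$, then $F_i$ meets $S$ whenever $h(i)$ is open, which has probability $\beta\ge\beta|S|/|A_i|$. If $h(i)\notin S$, then
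$$\mathbb P(F_i\cap S\ne\emptyset)\ge\beta\big(1-2^{-|S|}\big)\ge\frac{\beta|S|}{|S|+1}\ge\frac{\beta|S|}{|A_i|}.$$
Apply the selection rule to each user with $q=\beta/|A_i|$, and let $v$ record the selections. Closed arms receive no users, and open arms receive at least $C+1$. Hence $\beta(\Gamma)\ge\beta$.

**Upper bound.** Take $N=KU$. For each arm $j\ge2$, let $U$ users have $A_i=\{j\}$. Let one further user $u$ have $A_u=\{1\}$, and let the remaining set $I$ of $U-1$ users have $A_i=[K]$. This graph is $U$-batched.

In every admissible matrix $v$, if $v_{u1}=1$ then at least $C$ users of $I$ are on arm 1. A distribution achieving the value $\beta$ therefore has $\sum_{i\in I}\mathbb Ev_{i1}\ge C\beta$. Summing the row constraints over $I$,
$$U-1\ge C\beta+(U-1)\frac{K-1}K\,\beta.$$
Letting $K\to\infty$ gives $\inf_\Gamma\beta(\Gamma)\le(U-1)/(U+C-1)$. ∎
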